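# MatchRCA: Identifying $k$ Non-Nested Root Causes with $\Theta(M^{(4k+2)/(4k+3)})$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

When no root cause of an anomaly is an ancestor of another, the root causes are the variables whose marginal distribution and whose conditional distribution given the Markov boundary both change. We ask how much data it takes to find them, and whether one needs enough to estimate any of these distributions. We consider discrete systems with at most $k$ root causes, each governed by a probability table with at most $M$ entries. The graph is unknown and all other mechanisms are unrestricted. For fixed $k$, dimension, overlap and shift size, we prove that $\Theta(M^{(4k+2)/(4k+3)})$ samples from each regime are necessary and sufficient. The upper bound grows only logarithmically with the dimension. Root causes can therefore be identified from too few samples to learn one faulty mechanism, or to run a stand-alone test of one conditional shift. Our estimator, MatchRCA, aligns the regimes exactly by matching observations and then tests only for marginal shifts. The lower bound constructs two systems with disjoint sets of root causes that agree, to leading order, on every tree-shaped pattern of coincidences among at most $2k+1$ observations.

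## 1 Introduction

Root cause analysis (RCA) compares data from a normal and an anomalous regime to determine which mechanisms of a system have changed. Faults propagate, so many variables with intact mechanisms also look abnormal. The causal graph that would separate them from the root causes is usually unknown.

Lin et al. (2026) showed that the graph is unnecessary when the root causes are *non-nested*, meaning that none is an ancestor of another. Under regularity conditions, a variable is then a root cause exactly when it has both a marginal shift and a conditional shift given its Markov boundary. This is a population result. Their method, StableRCA, implements it by estimating a conditioning set, a predictor and importance weights for each candidate, and they leave finite-sample guarantees to future work. These objects can be expensive: a root cause with a small probability table may have every other variable in its Markov boundary. This raises a question: *must one have enough data to estimate such objects before one can name the root causes?*

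We show that one need not, and we determine the exact exponent. Non-nesting makes the likelihood ratio between the regimes a product of at most $k$ *marginal* likelihood ratios. A proposed product can be cancelled, without estimating its factors, by matching each observation with $k$ others. If the proposal is wrong, a small set of variables still has a marginal shift after the cancellation. Detecting that shift requires one more match between two such groups of observations. In total, $2k+1$ coincidences are used, and we prove that fewer do not suffice.

We make three contributions:

- We give an identification rule that aligns the regimes first and then uses only marginal comparisons (Proposition 4.1).
- We introduce MatchRCA, which recovers all root causes from $O(M^{(4k+2)/(4k+3)})$ samples times a logarithmic factor, whatever the Markov boundaries are (Theorem 4.2).
- We prove a lower bound of order $M^{(4k+2)/(4k+3)}$ for every $k$ and every estimator (Theorem 5.1).

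## 2 Related Work

**RCA and Intervention-Target Estimation.** With a known graph, one can compare each variable's distribution given its parents (Budhathoki et al., 2021). RCD replaces the graph by conditional independence tests involving a regime indicator (Ikram et al., 2022). Varıcı et al. (2021) give finite-sample guarantees for linear Gaussian models, and Chen et al. (2023) treat nonlinear additive noise models. We take the non-nested setting and the two notions of shift from Lin et al. (2026), and assume no functional form.

**Distribution Testing.** At constant distance, testing whether two distributions on $M$ points are equal takes $\Theta(M^{2/3})$ samples (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). The closest work to ours is Canonne et al. (2018). They show that testing independence of two *binary* variables given an $M$-valued variable takes $\Theta(M^{6/7})$ samples. If one of the tested variables also has $M$ values, as when separating one root cause from its child, their bound is $O(M^{4/3})$. A test that conditions on $k$ such variables needs $\Omega(M^{6k/7})$ samples. Our bound is sublinear for every $k$.

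We borrow two ideas from this literature. Our lower bound hides moment-matched rare values among uninformative frequent ones, as in the works above. Our estimator uses coincidences to simulate a reference distribution and multiplies independent copies of a statistic, as in Seyfried et al. (2025). The new difficulty is that coincidences occur in different variables and link up into trees. Acharya et al. (2023) obtain sublinear bounds for distinguishing cause from effect when the intervened variable is known.

**Weighting and Balancing.** Weighting an observation by the probability of the opposite group is the principle of overlap weights (Li et al., 2018). We apply a product of $k$ such weights through rejection sampling. The argument behind Proposition 4.1 is the classical uniqueness argument for log-linear models with given marginals (Csiszár, 1975).

## 3 Problem Formulation

**Notation.** The variables $X_1,\ldots,X_d$ take values in known finite alphabets, each with at least two symbols. The normal and anomalous regimes have strictly positive mass functions $p$ and $q$, with marginals $p_A$ and $q_A$ on $A\subseteq[d]$. We write $\bar p=(p+q)/2$ and
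$$\beta_k=\frac{4k+2}{4k+3}.$$
Let $\mathcal A$ be the collection of nonempty sets of variables with at most $M$ joint states. Then $|\mathcal A|\le\min\{2^d,(d+1)^{\log_2M}\}$.

**Normal and anomalous regimes.** Both distributions factorize over an unknown directed acyclic graph $G$. Their factors agree outside an unknown set $\mathcal T$ of root causes, with $1\le|\mathcal T|\le k$. No member of $\mathcal T$ is an ancestor of another. Following Lin et al. (2026), we also require that $p$ is faithful to $G$, and that all root causes are strict ancestors of a designated outcome whose distribution shifts. The upper bound uses neither of these last two requirements, and the lower bound respects both.

**Assumption 3.1 (Table size, overlap and detectability).**

1. For every $t\in\mathcal T$, we have $\{t\}\cup\mathrm{Pa}_G(t)\in\mathcal A$.
2. Everywhere, $\epsilon\le q/p\le1/\epsilon$.
3. For every $t\in\mathcal T$,
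$$\mathrm{TV}(p_t,q_t)\ge\epsilon,\qquad \mathbb E_p\,\mathrm{TV}\big(p(\cdot\mid X_{-t}),\,q(\cdot\mid X_{-t})\big)\ge\epsilon .$$

Conditioning on $X_{-t}$ is equivalent to conditioning on the Markov boundary. Item 3 therefore quantifies the two shifts in Proposition 4.2 of Lin et al. (2026).

**Recovery objective.** An estimator knows $k$ and $M$ and receives $N$ independent samples from each regime. Let $N^\star(d,k,M,\epsilon)$ be the least $N$ for which some estimator returns $\mathcal T$ with probability at least $2/3$, for all alphabets and all models above.

## 4 Method

Section 4.1 gives the population rule, and Section 4.2 implements it by matching.

### 4.1 Root-Cause Identification via Aligned Marginal Shifts

An *explanation* is a collection $H\subseteq\mathcal A$ with $|H|\le k$. Write $V(H)$ for the union of its sets. It proposes that $q/p=\prod_{A\in H}q_A/p_A$, and its residual is
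$$g_H=\log\frac qp-\sum_{A\in H}\ell_A,\qquad \ell_A=\log\frac{q_A}{p_A}.$$
For any positive function $W_H$, put
$$\psi_H=p\,W_H\,(e^{g_H}-1).\tag{1}$$
Up to a positive weight, this is the difference between $q$ and the reweighted normal distribution proposed by $H$. Let $\psi_{H,B}$ be its marginal on $B$. Call $H$ *balanced* if $\psi_{H,B}=0$ for all $B\in\mathcal A$.

**Proposition 4.1 (Population identification).** *An explanation $H$ is balanced if and only if $g_H=0$. The explanation $H^\circ=\{\{t\}\cup\mathrm{Pa}_G(t):t\in\mathcal T\}$ is balanced, and*
$$\mathcal T=\{j:p_j\ne q_j\}\cap\bigcap_{H\text{ balanced}}V(H).$$

*Proof sketch.* Non-nesting gives $g_{H^\circ}=0$, so every residual is a sum of functions of sets in $\mathcal A$. Balance then forces $\sum_x\psi_Hg_H=0$, and each term of this sum is nonnegative. Appendix A.1 gives the full proof.

The freedom to choose $W_H$ is essential, because matching produces a weight that we can neither control nor estimate.

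### 4.2 MatchRCA: Finite-Sample Implementation

A *batch* contains a $\mathrm{Poisson}(n)$ number of observations $(X,F)$. For each one, we toss a fair coin $F$ and take an unused normal sample if $F=0$, or an unused anomalous sample if $F=1$.

**Aligning the regimes.** Take a primary batch and one auxiliary batch for each $A\in H$. Each primary observation independently chooses, for each $A$, a uniformly random partner in that auxiliary batch with the same value of $X_A$. Partners may be reused. Its *sign* is $2F-1$ if all its partners exist and have label $1-F$. Otherwise its sign is $0$.

**Testing the remaining marginal shift.** Perform the alignment twice, on independent batches. For each value of $X_B$, pair the observations with that value in the two primary batches, in order of arrival, until one side runs out. Let $S_{H,B}$ be the sum over all pairs of the product of the two signs. One round of $2k+2$ batches serves all $(H,B)$.

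**Selecting the root causes.** Run $r=\lceil8\log(2(|\mathcal A|+1)^{k+1}/\delta)\rceil$ independent rounds. Flag $(H,B)$ if $S_{H,B}>2\sqrt{(4k+3)n}$ in more than half of them. An explanation $H$ *survives* if no pair $(H,B)$ is flagged. Return
$$\widehat{\mathcal T}=\{j:(\varnothing,\{j\})\text{ is flagged}\}\cap\bigcap_{H\text{ survives}}V(H).$$

**Theorem 4.2 (Finite-sample recovery).** *There are constants $C_1,C_2$, depending only on $k$ and $\epsilon$, with the following property. For $0<\delta<1$ and $n=C_1M^{\beta_k}$, MatchRCA returns $\mathcal T$ with probability at least $1-\delta$ whenever*
$$N\ge C_2\,M^{\beta_k}\log(2|\mathcal A|/\delta).$$

*Proof sketch.* The statistic has variance $O(n)$, and its mean is a weighted squared norm of $\psi_{H,B}$. The mean is exactly zero for $H^\circ$. If $H$ omits a root cause and $n\le M$, some $B$ has mean at least of order $n(n/M)^{2k+1}$. This exceeds $\sqrt n$ at the stated sample size. Appendix A.2 gives the full proof.

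For example, suppose every variable has $m$ values and each root cause has at most $\Delta$ parents. Then $O(m^{(\Delta+1)\beta_k}(\Delta+1)\log d)$ samples suffice, even if the rest of the graph is dense.

## 5 Optimality

**Theorem 5.1 (Lower bound).** *For every $k\ge1$ there are $\epsilon_k,c_k,M_k>0$ such that, for all $d\ge2k+1$, $\epsilon\le\epsilon_k$ and $M\ge M_k$,*
$$N^\star(d,k,M,\epsilon)\ge c_kM^{\beta_k}.$$
*This holds even if the root causes have no parents and $\mathcal T$ is known to be one of two disjoint sets. Consequently $N^\star=\Theta(M^{(4k+2)/(4k+3)})$ for fixed such $d,k,\epsilon$.*

*Proof sketch.* We construct root causes $X_1,\ldots,X_k$ with children $Z_1,\ldots,Z_k$, and compare this system with the one obtained by exchanging the two groups. After the symbols are randomly renamed, the data reveal only which observations share which values. These coincidences form trees.

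Every tree with at most $2k+1$ observations has a central observation whose branches have size at most $k$. This reduces moment matching to linear constraints, which we solve explicitly. The expected tree counts then differ by a relative amount of order $(N/M)^{2k+1}$, while frequent values add relative noise of order $N^{-1/2}$. Appendix B gives the full proof.

The table compares the tasks for parentless root causes, $M$-valued variables, fixed dimension and constant accuracy.

| Task | Samples |
|---|---|
| Detect one marginal shift | $\Theta(M^{2/3})$ |
| **Identify one, two or three root causes** | $\Theta(M^{6/7})$, $\Theta(M^{10/11})$, $\Theta(M^{14/15})$ |
| Learn one root cause's distribution | $\Theta(M)$ |
| Test one conditional shift given $b\ge1$ variables, with no further assumptions | $\Omega(M^{(b+1)/2})$ |

The last row follows from the construction of Paninski (2008), applied to pairs of states that differ only in the tested variable.

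## 6 Conclusions

For any fixed number of non-nested root causes, identification takes fewer samples than one faulty table has entries. The saving is a factor of order $M^{1/(4k+3)}$, and no estimator saves more. It is achieved without estimating a Markov boundary, a conditional distribution or an importance weight.

**Limitations and Future Work.** The results concern discrete variables and equal sample sizes in the two regimes. We have not determined the optimal dependence on $\epsilon$ or $d$, nor how the constants grow with $k$. The lower bound uses parentless root causes, so particular alphabet sizes and parent structures may be easier. MatchRCA enumerates up to $(|\mathcal A|+1)^{k+1}$ pairs, and we have not evaluated it experimentally.

## Appendix A. Theoretical Analysis of MatchRCA

### A.1 Proof of Proposition 4.1

No ancestor of a root cause $t$ is a root cause, so the joint law of its parents is unchanged. For $A=\{t\}\cup\mathrm{Pa}_G(t)$, the ratio $q_A/p_A$ is therefore the ratio of the two mechanisms of $t$. These sets are distinct for distinct root causes. All other factors of $q/p$ cancel, so $g_{H^\circ}=0$.

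It follows that, for every $H$,
$$\sum_x\psi_H(x)g_H(x)=\sum_{A\in H^\circ}\langle\psi_{H,A},\ell_A\rangle-\sum_{A\in H}\langle\psi_{H,A},\ell_A\rangle.\tag{2}$$
If $H$ is balanced, the right side vanishes. Since $(e^g-1)g>0$ for $g\ne0$, we get $g_H=0$. The converse is immediate from (1).

If $t\notin V(H)$, then
$$\frac{q(x_t\mid x_{-t})}{p(x_t\mid x_{-t})}=\frac{e^{g_H(x)}}{\mathbb E_p[e^{g_H}\mid x_{-t}]}.\tag{3}$$
By Assumption 3.1(3), every balanced $H$ thus has $\mathcal T\subseteq V(H)$. Finally, $V(H^\circ)$ consists of the root causes, whose marginals shift, and their parents, whose marginals do not. ∎

### A.2 Proof of Theorem 4.2

Positive constants $c,C$ in this subsection depend only on $k$ and $\epsilon$. At first, suppose the supply of samples is unlimited.

**Mean.** A partner for $A$ exists with probability $1-e^{-n\bar p_A(x_A)}$. Given that it exists, its label is $1$ with probability $q_A/(p_A+q_A)$. Hence
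$$\bar p(x)\,\mathbb E[\text{sign}\mid X=x]=\frac12\Big(q\prod_{A\in H}p_A-p\prod_{A\in H}q_A\Big)\prod_{A\in H}\frac{1-e^{-n\bar p_A}}{p_A+q_A}.$$
This equals $\psi_H(x)$ for the weight
$$W_H=\frac12\prod_{A\in H}\frac{q_A\,(1-e^{-n\bar p_A})}{p_A+q_A}.$$

The number $J_z$ of pairs with $X_B=z$ is the minimum of two independent Poisson variables of mean $\lambda_z=n\bar p_B(z)$. We have $\mathbb EJ_z\ge(1-e^{-\lambda_z})^2$ and $\mathbb EJ_z\ge\lambda_z-\sqrt{\lambda_z/2}$. Use the first bound for $\lambda_z\le2$ and the second otherwise to get $\mathbb EJ_z\ge\lambda_z^2/(3+3\lambda_z)$.

Put $\rho=\min\{1,n/M\}$. Independence of the two alignments and Cauchy–Schwarz give
$$\mathbb ES_{H,B}=\sum_z\mathbb EJ_z\,\frac{\psi_{H,B}(z)^2}{\bar p_B(z)^2}\ \ge\ \frac{n^2\|\psi_{H,B}\|_1^2}{3(M+n)}\ \ge\ \frac{n\rho}{6}\|\psi_{H,B}\|_1^2.\tag{4}$$

**Variance.** We use the Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18). For a vector $U$ of independent Poisson counts with means $\lambda_i$, it states that
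$$\operatorname{Var}f(U)\le\sum_i\lambda_i\,\mathbb E\big(f(U+\mathbf 1_i)-f(U)\big)^2,$$
where $\mathbf 1_i$ is the $i$th unit vector.

Condition on the auxiliary batches. Different values $z$ then contribute independently. Each contributes a sum of $J_z$ i.i.d. terms in $[-1,1]$, with variance at most $\mathbb EJ_z+\operatorname{Var}J_z\le3\lambda_z$. The conditional variance of $S_{H,B}$ is therefore at most $3n$.

Now add an observation with $X_A=y$ to the auxiliary batch for $A$, and suppose that batch already has $U$ such observations. The conditional mean sign changes by at most $1/(U+1)$, and only at states with $x_A=y$. Since $\mathbb EJ_z\le\lambda_z$, the conditional mean of $S_{H,B}$ changes by at most $\lambda/(U+1)$, where $\lambda=n\bar p_A(y)=\mathbb EU$. Moreover,
$$\mathbb E\frac{\lambda^2}{(U+1)^2}\le\mathbb E\frac{2\lambda^2}{(U+1)(U+2)}\le2 .$$
The auxiliary batches have total mean size at most $2kn$. The Poincaré inequality and the law of total variance give
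$$\operatorname{Var}S_{H,B}\le(4k+3)n.\tag{5}$$

**Signal.** Suppose $V(H)$ omits a root cause. We have $|g_H|\le(k+1)\log(1/\epsilon)$, so (3) and Assumption 3.1(3) imply $\epsilon\le C\,\mathbb E_p|g_H|$. Thus $\mathbb E_pg_H^2\ge c$.

The states with $\bar p_A(x_A)<c'/M$ for some $A\in H$ have $p$-mass at most $2kc'$. For a small constant $c'$, they contribute at most half of $\mathbb E_pg_H^2$. At all other states, $W_H\ge c\rho^k$. The left side of (2) is therefore at least $c\rho^k$, while its right side is at most $2k\log(1/\epsilon)\max_B\|\psi_{H,B}\|_1$. By (4), some $B\in\mathcal A$ satisfies
$$\mathbb ES_{H,B}\ge cn\rho^{2k+1}.\tag{6}$$
The same bound holds for $(\varnothing,\{t\})$ with $t\in\mathcal T$, because $\|\psi_{\varnothing,\{t\}}\|_1=\mathrm{TV}(p_t,q_t)$. The mean is zero for every pair $(H^\circ,B)$, and for $(\varnothing,\{j\})$ when $j$ is a parent of a root cause.

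**Conclusion.** For large $C_1$, the bound (6) is at least $5\sqrt{(4k+3)n}$. By (5) and Chebyshev's inequality, each statistic just listed falls on the wrong side of the threshold with probability at most $1/4$ per round. By Hoeffding's inequality, its majority vote is wrong with probability at most $e^{-r/8}$. A union bound shows that all these votes are correct with probability at least $1-\delta/2$. In that case $\widehat{\mathcal T}=\mathcal T$, as in Section A.1.

The number of samples requested from each regime is Poisson with mean $(k+1)nr$. It exceeds twice its mean with probability at most $e^{-(k+1)nr/3}\le\delta/4$. Hence $N\ge2(k+1)nr$ suffices. ∎

## Appendix B. Proof of Theorem 5.1

Constants $C$ now depend only on $k$. We call $X_1,\ldots,X_k,Z_1,\ldots,Z_k$ the *coordinates*. The *mirror* map, written $*$, exchanges $X_i$ and $Z_i$ for all $i$. For a signed measure $\Phi$, we write $\Phi[f]$ for the integral of a bounded function $f$, and say that $\Phi$ *annihilates* $f$ if $\Phi[f]=0$.

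Each symbol will have a hidden *type*, which determines its frequency and its log-likelihood ratio. Sections B.1–B.3 construct the joint law of the types. Sections B.4 and B.5 compare the resulting system with its mirror image.

### B.1 Perturbing a symmetric law

Put $s=1/(8k+6)$ and $\gamma=4^{-1/s}$. Let $\mathbb D$ be the set of dyadic rationals in $[-1,1]$. The *depth* $h(y)$ is the least integer $h\ge0$ with $2^hy\in\mathbb Z$. Define a probability distribution on $\mathbb D$ by $\pi(y)\propto\gamma^{h(y)}e^{-y/2}$. By symmetry, $\sum_y\pi(y)e^y=1$.

For $l\in\mathbb D^{2k}$, indexed by the coordinates, set
$$h(l)=\max_wh(l_w),\qquad u(l)=\exp\sum_il_{X_i},\qquad\lambda(l)=\sum_il_{X_i}-\sum_il_{Z_i}.$$
Define a law $\Pi$ by drawing $l_X\sim\pi^{\otimes k}$ and letting $l_Z$ be a conditionally independent copy given its sum. This law is mirror invariant and supported on the hyperplane $\{\lambda=0\}$, where $\Pi(l)\ge\gamma^{2kh(l)}/C$. For every coordinate $v$, it satisfies $\mathbb E_\Pi[u\mid l_v]=e^{l_v}$.

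On the hyperplane, $X$ and $Z$ explain the likelihood ratio $u$ equally well. We need to move some mass off it. Let
$$\Omega=\{l:0<3|\lambda(l)|\le1-\|l\|_\infty\},\qquad\varphi(l)=\gamma^{(2k+1)h(l)}.$$
Let $a_w$ be the unit vector in coordinate $w$, signed so that $\lambda(a_w)=-1$. Inside a sum over $l$, write $[a]$ for the point mass at $l+\lambda(l)a$. Put $\kappa_w=e^{-y/2}+e^{-y}$, where $y$ is the $w$th entry of $\lambda(l)a_w$. Define
$$\begin{aligned}
\Phi^w&=\sum_{l\in\Omega}\varphi(l)\Big([0]-(1+\kappa_w)[a_w]+\kappa_w[\tfrac32a_w]\Big),\\
\Phi^{w,w'}&=\sum_{l\in\Omega}\varphi(l)\Big([0]+[\tfrac12a_w+a_{w'}]+[a_w+\tfrac12a_{w'}]-[a_w]-[a_{w'}]-[\tfrac12a_w+\tfrac12a_{w'}]\Big),\\
\Xi^j&=\sum_{l\in\Omega}\varphi(l)\Big([a_{Z_j}]-(1+\kappa_{X_1})[a_{X_1}]+\kappa_{X_1}[\tfrac32a_{X_1}-\tfrac12a_{Z_j}]\Big).
\end{aligned}$$
These sums converge absolutely, since at most $2^{2k(h+2)}$ vectors have depth $h$.

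**Lemma B.1.**

1. *$\Phi^w$ annihilates functions that are affine in $e^{l_w}$ when the other entries are fixed. $\Phi^{w,w'}$ annihilates functions that ignore $l_w$ or ignore $l_{w'}$. $\Phi^{X_1}-\Xi^j$ annihilates functions that ignore $l_{Z_j}$.*
2. *On the hyperplane, all three measures are bounded in absolute value by $C\Pi$. Off it, $\Xi^j=0$, and $\Phi^w$ and $\Phi^{w,w'}$ lie between $\varphi\mathbf 1_\Omega$ and $C\varphi\mathbf 1_\Omega$.*

*Proof.* Part 1 holds for each summand. For $\Phi^w$, use $1-(1+\kappa_w)e^y+\kappa_we^{3y/2}=0$.

For part 2, each point $l'=l+\lambda(l)a$ that occurs has $\|a\|_\infty\le3/2$. It lies in $\mathbb D^{2k}$ and has $h(l')\le h(l)+1$. All negative terms, and all terms of $\Xi^j$, lie on the hyperplane.

Every other term has $l'=l$ or $\lambda(l')=-\lambda(l)/2$. In the latter case $1-\|l'\|_\infty\ge\frac32|\lambda(l)|=3|\lambda(l')|$, so $l'\in\Omega$. Also $(l',a)$ determines $l$. This gives the bounds off the hyperplane.

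On the hyperplane, $l$ is determined by $(l',a,\lambda(l))$, leaving at most $2^{h+1}$ choices of depth $h$. The absolute mass at $l'$ is thus at most $C\sum_{h\ge h(l')-1}2^{h}\gamma^{(2k+1)h}\le C\gamma^{2kh(l')}$. ∎

### B.2 One law for each pattern of coincidences

Let $\mathbf c\in\{0,\ldots,2k\}^{2k}$, with $|\mathbf c|=\sum_wc_w$. The entry $c_w$ will count the other observations that share a given observation's symbol in coordinate $w$. Let $\mathbf c^j$ equal $1$ at $Z_i$ for $i\ne j$, and $0$ elsewhere. If $k=1$, replace $\Xi^1$ by zero from now on. Define $\Phi_{\mathbf c}$ by the following exhaustive cases, choosing indices arbitrarily where several qualify.

| Case | Zeros of $\mathbf c$ | $\Phi_{\mathbf c}$ |
|---|---|---|
| 1 | Include distinct $Z_j,Z_{j'}$ | $\Phi^{Z_j,Z_{j'}}$ |
| 2 | Include exactly one $Z_j$, and $\mathbf c\ne\mathbf c^j$ | $\Phi^{Z_j}$ |
| 3 | Include no $Z_j$, but some $X_i$ | $\Phi^{X_i}$ |
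| 4 | None | $\Phi^{Z_1}$ |
| 5 | $\mathbf c=\mathbf c^j$ | $\frac12(\Phi^{X_1}-\Xi^j)$ |

Put $\Xi_{\mathbf c}=\Xi^j$ if $\mathbf c$ agrees with $\mathbf c^j$ outside $X_1$, and $\Xi_{\mathbf c}=0$ if there is no such $j$. Give each coordinate an additional sign $\xi_w\in\{\pm1\}$, and define measures on pairs $(\xi,l)$ by
$$\begin{aligned}
R_{\mathbf c}&=4^{-k}\big(\Pi+\eta\,\xi_{X_1}\Xi_{\mathbf c}+\eta\,\xi_{Z_1}(\Xi_{\mathbf c^*})^*\big),\\
\Gamma_{\mathbf c}&=\big(1+\tfrac12\xi_{X_1}\mathbf 1\{c_{X_1}=0\}\big)\big(R_{\mathbf c}+4^{-k}\eta\,\Phi_{\mathbf c}\big).
\end{aligned}$$
Fix $\eta>0$ small. By Lemma B.1(2), every $\Gamma_{\mathbf c}$ then lies between two positive constant multiples of $\Pi+\varphi\mathbf 1_\Omega$. The reference family $(R_{\mathbf c})$ is mirror invariant. It is supported on the hyperplane, where $u$ is also mirror invariant.

We write $\Gamma_{\mathbf c}[f;\xi_v,l_v]$ for the integral restricted to the given values at $v$.

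**Lemma B.2.** *Let $F\in\{0,1\}$.*

*(a) Suppose $|\mathbf c|\le2k$ and $f=u^F\prod_{w:c_w>0}f_w(\xi_w,l_w)$. If all entries of $\mathbf c$ are $1$, suppose also that each $f_w$ is $1$ or $e^{l_w}$. Then $\Gamma_{\mathbf c}[f]=R_{\mathbf c}[f]$.*

*(b) Suppose $|\mathbf c|-c_v\le k-1$, $(k,v)\ne(1,X_1)$, and $f=u^F\prod_{w\ne v:c_w>0}f_w(l_w)$. Then*
$$\Gamma_{\mathbf c}[f;\xi_v,l_v]=\big(1+\tfrac12\xi_v\mathbf 1\{v=X_1,\ c_v=0\}\big)\,R_{\mathbf c}[f;\xi_v,l_v].$$
*The last factor does not depend on $c_v$. If $|\mathbf c|-c_v\le k-2$ or $k=1$, it equals $\frac12\Pi[f;l_v]$.*

*Proof.* In Cases 1–4, the difference between the two sides is a multiple of an integral against $\Phi_{\mathbf c}$. We check that Lemma B.1(1) applies.

- In Case 1, the integrand ignores at least one of $l_{Z_j},l_{Z_{j'}}$.
- In Cases 2 and 3 we have $|\mathbf c|\ge k$, so in (b) the coordinate $v$ is not a zero of $\mathbf c$. The integrand therefore ignores $l_{Z_j}$ in Case 2, and is affine in $e^{l_{X_i}}$ in Case 3.
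- Case 4 cannot occur in (b). In (a) it forces all entries to be $1$, so the integrand is affine in $e^{l_{Z_1}}$.

Now take Case 5. In (b) with $v=X_1$, the difference is an integral against $\Phi^{X_1}-\Xi^j$ of a function that ignores $l_{Z_j}$. Otherwise the integrand ignores $\xi_{X_1}$ and is affine in $e^{l_{X_1}}$. Averaging $\Gamma_{\mathbf c}-R_{\mathbf c}$ over $\xi_{X_1}$ leaves a multiple of $\frac12\Xi^j+\Phi_{\mathbf c}=\frac12\Phi^{X_1}$, which annihilates it.

For the last two claims, the term $\xi_{X_1}\Xi_{\mathbf c}$ survives summation over the signs only when $v=X_1$. It then does not depend on $c_v$, and it vanishes unless $|\mathbf c|-c_v=k-1$. The mirrored term is handled in the same way. ∎

### B.3 Matching the moments of small trees

We combine the measures $\Gamma_{\mathbf c}$ into one law by using several frequency scales. For $b\in\{0,\ldots,2k\}$, let $\mu_b=L^{2b}$. Let $\nu(b)\propto L^{-b^2}$ be a probability distribution, and put $m_j=\sum_b\nu(b)\mu_b^j$.

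The stochastic matrix with entries $\nu(b)\mu_b^j/m_j$, for $0\le j,b\le2k$, has row $j$ proportional to $L^{-(b-j)^2}$. It tends to the identity as $L\to\infty$. For large $L$, its inverse gives functions $\chi_j$ with
$$\sum_b\nu(b)\mu_b^j\chi_i(b)=m_j\mathbf 1\{i=j\},\qquad\sum_j\chi_j(b)=1,\tag{7}$$
and $\chi_j(b)\to\mathbf 1\{j=b\}$.

A *light type* is a triple $\theta=(b,\xi,l)$ attached to a coordinate. We write $\mu_\theta=\mu_b$. Define
$$\Gamma(b,\xi,l)=\sum_{\mathbf c}\Gamma_{\mathbf c}(\xi,l)\prod_w\nu(b_w)\chi_{c_w}(b_w).$$
Fix $L$ large. Then $\Gamma$ also lies between two positive constant multiples of $\Pi+\varphi\mathbf 1_\Omega$. It has mass one by (7) and Lemma B.2(a). By (7), multiplying by $\mu_{b_w}^j$ and summing over $b_w$ selects $c_w=j$ and contributes the factor $m_j$.

Write $\Gamma^{[k]}=\Gamma$. For a nonempty proper subset $I\subset[k]$, define $\Gamma^I$ on the coordinates $\{X_i,Z_i:i\in I\}$ by the same formulas. Use $\eta=0$, the normalization $4^{-|I|}$, and the version of $\Pi$ with $|I|$ summands. Omit the factor involving $\xi_{X_1}$ if $1\notin I$. Lemma B.2 holds trivially for these laws, with $u=\exp\sum_{i\in I}l_{X_i}$.

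We record three properties.

**(P1) Marginals.** The type of a coordinate $v$ has the same law under every $\Gamma^I$ that contains it. For $k=1$ there is only one such law. For $k\ge2$, (7) and Lemma B.2(b) give the marginal
$$\tfrac12\nu(b)\pi(l)\big(1+\tfrac12\xi\,\chi_0(b)\mathbf 1\{v=X_1\}\big).$$
For every $k$, it is at most $C\gamma^{h(l)}$, as one sees by summing $\Pi+\varphi$ over the other entries.

**(P2) Likelihood ratios.** We have $\mathbb Eu=1$ and $\mathbb E[u\mid\theta_v]=e^{l_v}$. The first follows from Lemma B.2(a). The second follows from Lemma B.2(b), and is immediate when $(k,v)=(1,X_1)$.

**(P3) Independence.** The types of the $X$-coordinates are independent. Only the case $I=[k]$, $k\ge2$ needs checking. Summing over the scales of $Z$ selects $c_{Z_j}=0$ for all $j$. This is Case 1, so $\Phi_{\mathbf c}$ has zero $X$-marginal. Also $\Xi_{\mathbf c}=0$, and the term with $\xi_{Z_1}$ averages to zero. What remains is a product.

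A *tree* is a hypergraph whose vertex–edge incidence graph is a tree. In a *light tree* $\sigma$, each edge has a label $(F,I)$ and one vertex in each coordinate $X_i,Z_i$ with $i\in I$. By (P1), we can assign types by a tree-indexed Markov chain in which each edge has law $\Gamma^I$. Define
$$\mathfrak m(\sigma)=\mathbb E\Big[\prod_{\text{edges}}u^F\prod_{\text{vertices }v}\mu_{\theta_v}^{\deg v-1}\Big].$$

**Lemma B.3.** *If $\sigma$ has at most $2k+1$ edges, then $\mathfrak m(\sigma)=\mathfrak m(\sigma^*)$.*

*Proof.* A *branch* at $v$ is an edge through $v$, together with everything reached through that edge's other vertices. Its *message* is the conditional expectation, given $\theta_v$, of the factors from its edges and from its vertices other than $v$.

We claim that a branch with at most $k$ edges has message
$$\Big(\prod_{w\ne v}m_{c_w}\Big)\frac{R_{\mathbf c}[u^F\prod_{w\ne v}f_w;\ \xi_v,l_v]}{\pi(l_v)/2}.\tag{8}$$
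Here $w$ ranges over the other vertices of the first edge, $c_w$ is the number of further branches at $w$, and $f_w$ is the product of their messages. We also claim that the message depends only on $l_v$ if the branch has at most $k-1$ edges.

For one edge, the message is $e^{Fl_v}$ by (P2), in agreement with (8). For a larger branch, each $f_w$ depends only on $l_w$ by induction, and $\sum_{w\ne v}c_w\le k-1$. Apply (7) at each $w\ne v$, use Lemma B.2(b), and divide by the marginal in (P1). The factors involving $b_v$ cancel, leaving (8). With at most $k-1$ edges we have $\sum_{w\ne v}c_w\le k-2$, so $\xi_v$ also drops out. This proves the claims.

Next, choose an edge of $\sigma$ that minimizes the size of the largest branch hanging from it. All these branches have at most $k$ edges. Otherwise, move to the first edge of a branch with at least $k+1$ edges. At most $k$ edges remain behind, and the branches ahead are strictly smaller, a contradiction.

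Let $\mathbf c$ count the branches hanging from the chosen edge, so that $|\mathbf c|\le2k$. If $\mathbf c$ has $2k$ entries equal to $1$, each branch is a single edge and has message $1$ or $e^{l_w}$. Thus (7) and Lemma B.2(a) give
$$\mathfrak m(\sigma)=\Big(\prod_wm_{c_w}\Big)R_{\mathbf c}\Big[u^F\prod_wf_w\Big].$$
This expression and recursion (8) involve only the mirror-invariant reference family. ∎

### B.4 From types to samples

Choose a uniformly random $I\subseteq[k]$. Draw the types of $X_i,Z_i$, $i\in I$, from $\Gamma^I$. Every other coordinate receives a single *heavy* type, with $l=0$. Types of different coordinates are regarded as distinct. Let $\omega_\theta$ be the marginal probability of type $\theta$. Since $2\gamma^s<1$, (P1) gives
$$\sum_\theta\omega_\theta^s\le C,\qquad\text{and hence}\qquad\sum_\theta\min\{\omega_\theta,1/M\}\le CM^{s-1}.\tag{9}$$

Let $n=\lfloor c_0M^{\beta_k}\rfloor$ and $\rho=n/M$. The small constants $\alpha$ and $c_0$ will be chosen in that order, with $1/(2\alpha)$ an integer. The constants $C$ do not depend on them. Give type $\theta$ its own set of $K_\theta$ symbols, where
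$$K_\theta=n/(2\alpha)\ \text{ for heavy types},\qquad K_\theta=\lceil M\omega_\theta/\mu_\theta\rceil\ \text{ for light types}.$$

Under $p$, draw the types and then an independent uniform symbol of each type. Put $q=up$. By (P1)–(P3), the $X_i$ are independent in both regimes, and the law of $Z$ given $X$ is unchanged. So the root causes are $X_1,\ldots,X_k$. We make the alphabets finite in Section B.5.

Draw a $\mathrm{Poisson}(n)$ number of observations from each regime. The *sample hypergraph* has the observed symbols as vertices and the observations as edges, labelled by regime. By (P2), a symbol of type $\theta$ has expected degree
$$D_\theta=n\omega_\theta(1+e^{l})/K_\theta .$$
By (9), the sum $D=\sum_\theta D_\theta$ is $4k\alpha+O(nM^{s-1})=4k\alpha+o(1)$.

For an edge with given types and label, its *rate* is the expected number of observations with those types and that label. For a typed tree $\tau$ with at least one edge, put
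$$\Lambda_\tau=\frac1{|\mathrm{Aut}\,\tau|}\prod_{\text{edges}}\text{rate}\ \prod_vK_{\theta_v}^{1-\deg v}e^{-D_{\theta_v}}.$$

**Lemma B.4.** *Suppose $2kD\le1/2$. Up to isomorphism, the sample hypergraph is within total variation distance $D+2(2kD)^2$ of a forest with an independent $\mathrm{Poisson}(\Lambda_\tau)$ number of copies of each $\tau$.*

*Proof.* Let $B_{\theta\theta'}$ be the total rate of edges containing the distinct types $\theta$ and $\theta'$, divided by $K_\theta$, with $B_{\theta\theta}=0$. The entries of $B$ sum to at most $2kD$. The expected number of cycles through $j\ge2$ edges is at most $\operatorname{tr}B^j\le(2kD)^j$. A cycle therefore occurs with probability at most $2(2kD)^2$.

To compute $\sum_\tau\Lambda_\tau$, consider a branching process. A vertex of type $\theta$ spawns a Poisson number of new edges of each kind containing $\theta$, with mean equal to the rate divided by $K_\theta$. Since $(2k-1)D_\theta\le1/2$, the process is almost surely finite. Started from type $\theta$, it produces the rooted tree $(\tau,v)$ with probability $\Lambda_\tau|\mathrm{Aut}\,\tau|/(K_\theta|\mathrm{Aut}(\tau,v)|)$. Sum over rooted trees, first without a weight and then weighted by the root's degree:
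$$\sum_\tau\Lambda_\tau\,\#\text{vertices}=\sum_\theta K_\theta(1-e^{-D_\theta}),\qquad 2k\sum_\tau\Lambda_\tau\,\#\text{edges}=\sum_\theta K_\theta D_\theta=4kn.$$
A tree has $\#\text{vertices}-(2k-1)\#\text{edges}=1$. Hence
$$\sum_\tau\Lambda_\tau=2n+\sum_\theta K_\theta(1-e^{-D_\theta}-D_\theta).$$

Now fix a typed forest with $V_\theta$ vertices of type $\theta$. Its probability as a sample hypergraph is
$$\frac{e^{-2n}}{|\mathrm{Aut}|}\prod_{\text{edges}}\text{rate}\ \prod_vK_{\theta_v}^{-\deg v}\prod_\theta\frac{K_\theta!}{(K_\theta-V_\theta)!},$$
or zero if some $V_\theta>K_\theta$. Write $\mathrm{Po}_x$ for the Poisson mass function with mean $x$. Dividing by the probability of the same forest in the Poisson model gives
$$\prod_\theta\frac{\mathrm{Po}_{K_\theta e^{-D_\theta}}(K_\theta-V_\theta)}{\mathrm{Po}_{K_\theta}(K_\theta)} .$$
The continuous function $x\max_j\mathrm{Po}_x(j)$ is increasing, since its logarithmic derivative is $(1+\lfloor x\rfloor)/x-1>0$ between integers. So each factor is at most $e^{D_\theta}$. (This is a known bound on the binomial-to-Poisson ratio; see Dümbgen and Wellner, 2020.) The product is at most $e^D$, so forests contribute at most $1-e^{-D}\le D$ to the distance. ∎

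### B.5 Comparing the system with its mirror image

**Tree counts.** Now forget the types. Let $\tau$ be a tree with $|\tau|$ edges, keeping only coordinates and regime labels. Put $\zeta_\theta=n\omega_\theta/K_\theta$. Since $\sum_v(\deg v-1)=|\tau|-1$, its Poisson mean is
$$\Lambda_\tau=\frac n{|\mathrm{Aut}\,\tau|}\,\mathbb E\Big[\prod_{\text{edges}}u^F\prod_v\zeta_{\theta_v}^{\deg v-1}\exp\big(-\zeta_{\theta_v}(1+e^{l_v})\big)\Big].\tag{10}$$
The expectation is over the tree-indexed Markov chain of types, now including the heavy ones. In the mirrored system, the mean is $\Lambda_{\tau^*}$.

Heavy types have $\zeta_\theta=\alpha$. The event that all vertices are heavy shows that the expectation in (10) is at least $C^{-|\tau|}\alpha^{|\tau|-1}$.

For light types, rounding gives $0\le\mu_\theta-\zeta_\theta/\rho\le C\min\{1,1/(M\omega_\theta)\}$. Let $T_\tau(\rho)$ be the expectation in (10) with $\zeta_\theta$ replaced by $\rho\mu_\theta$ at all light types. For large $M$ we have $\rho\le\alpha$. The mean value theorem and (9) then show that this replacement changes the expectation by at most $C^{|\tau|}\alpha^{|\tau|-1}M^{s-1}$.

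The function $T_\tau$ is entire, and it is bounded by $C^{|\tau|}\alpha^{|\tau|-1}$ on the disc $|\rho|\le\alpha$. We claim that $T_\tau$ and $T_{\tau^*}$ have the same Taylor coefficients through order $2k$.

Condition on the set of heavy vertices, whose law respects the mirror map. Deleting these vertices leaves independent light trees. Expand the exponentials at the light vertices. By (P2), each resulting factor $\mu_{\theta_v}$ or $\mu_{\theta_v}e^{l_v}$ has the same effect as attaching a new edge at $v$ with $F=0$ or $F=1$. A light tree with $j+1$ edges then carries the factor $\rho^j$. So each coefficient through order $2k$ is a combination of products of moments $\mathfrak m(\sigma)$, each with at most $2k+1$ edges. The combination for $\tau^*$ is the same with every $\sigma$ mirrored. Lemma B.3 proves the claim.

By the Schwarz lemma,
$$|\Lambda_\tau-\Lambda_{\tau^*}|\le\frac{n\,C^{|\tau|}\alpha^{|\tau|-1}}{|\mathrm{Aut}\,\tau|}\Big((\rho/\alpha)^{2k+1}+M^{s-1}\Big).$$
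There are at most $C^j$ trees with $j$ edges. For vectors of independent Poisson counts, the Hellinger bound gives $\mathrm{TV}^2\le\sum_\tau(\Lambda_\tau-\Lambda_{\tau^*})^2/\Lambda_\tau$. For small $\alpha$, therefore,
$$\mathrm{TV}^2\le n\Big((\rho/\alpha)^{2k+1}+M^{s-1}\Big)^2\sum_{j\ge1}C^j\alpha^{j-1}\le\frac{Cc_0^{4k+3}}{\alpha^{4k+2}}+o(1).$$
Choose $\alpha$ so that this bound holds and the error in Lemma B.4 is below $1/20$ for large $M$. Then choose $c_0$ small. The two sample hypergraphs are within distance $1/5$ for large $M$.

**Verifying the assumptions.** We have $e^{-k}\le q/p\le e^k$. Symbols are uniform within types, so both shifts in Assumption 3.1(3) depend only on the law of the types. That law does not depend on $M$.

The marginal shift of $X_i$ is positive because $l_{X_i}$ is not identically zero. For the conditional shift, take $l\in\Omega$, for example $(1/4,0,\ldots,0)$. The vectors $l$ and $l+\lambda(l)a_{X_i}$ both have positive probability, with any scales and signs. They differ only at $X_i$ and have different values of $u$. So the conditional shift is also a positive constant.

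To make the alphabets finite, delete the light types with $\omega_\theta<M^{-2}$. By (9), they have total mass $O(M^{-2+2s})=o(1/n)$, and $O(M^{2s})$ types remain. Each coordinate retains at most $M/2+O(M^{2s})+n/(2\alpha)\le M$ symbols. In each regime, condition each $X_i$ on its retained symbols. Map deleted symbols of $Z_j$ to a fixed retained one. Pad the alphabets to size $M$, giving new symbols of $X_i$ the same tiny probability in both regimes.

Let the $X_i$ be sources, and make each $Z_j$ a child of all the $X_i$ and all earlier $Z$'s. Add $d-2k$ fair binary variables, one of which is the outcome, as children of all $2k$ coordinates. Unfaithful discrete parameters form a Lebesgue-null set (Meek, 1995), as do the outcome tables that leave the outcome unshifted. An arbitrarily small perturbation of the tables, shared between the regimes at all non-root-causes, thus gives positivity, faithfulness and an outcome shift.

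These changes move $p$ and $q$ by $o(1/n)$ in total variation and keep $|\log(q/p)|\le k+1$. Under this ratio bound, both shifts are Lipschitz in $(p,q)$ for the $\ell_1$ norm. Hence Assumption 3.1 holds with some $\epsilon_k>0$.

**Conclusion.** Apply independent uniformly random permutations to the alphabets, in the system and in its mirror image. Given the isomorphism class of the sample hypergraph, the data on the $2k$ coordinates then have the same law in both cases. The added variables are independent fair coins up to an $o(1)$ error. So the two data distributions are within distance $1/5+o(1)$.

With probability $1-o(1)$, each regime supplies at least $n/2$ observations. An estimator with $N\le n/2$ and success probability $2/3$ would distinguish $\{X_1,\ldots,X_k\}$ from $\{Z_1,\ldots,Z_k\}$. This would force the distance to be at least $1/3-o(1)$, a contradiction. Therefore $N^\star>n/2$ for all large $M$. ∎
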